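# The Cost of Large Sets in Max Set Splitting and Max NAE SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much harder MAX CUT becomes when large sets must be split along with its edges. For Max Set Splitting and Max NAE SAT in which every size is 2, 3, or at least $k$, we give a randomized algorithm with ratio $\alpha-c/k-O(1/k^2)$. Here $\alpha\approx0.87857$ is the Goemans–Williamson constant and $c\approx2.189$ is an explicit integral. Assuming the Unique Games Conjecture, this ratio is optimal up to $O(\ln^2k/k^2)$. The algorithm perturbs the hyperplane partition, flipping each element with a probability that depends on its distance from the hyperplane. Under the same conjecture we obtain bounds of the same precision for almost satisfiable instances. For satisfiable instances with sizes 2 and $k$, we achieve $1-\frac2k\ln\frac{k}{\ln k}$ for large $k$, and we prove, without the conjecture, that it is NP-hard to do better by more than $O(1/k)$.

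**Key words.** Max Set Splitting, Max NAE SAT, approximation algorithm, semidefinite programming relaxation, hardness of approximation.

## 1 Introduction

An instance of *Max Set Splitting* consists of subsets $S_1,\dots,S_n$ of $U=\{1,\dots,m\}$ with nonnegative weights $w_j$. A partition of $U$ into two parts splits $S_j$ if both parts meet $S_j$, and we wish to maximize the weight of the split sets. In the more general *Max NAE SAT* problem, each $S_j$ is a clause of literals on distinct variables, and it is satisfied if its literals are not all equal.

The case of a single size is well understood. Size 2 is MAX CUT, where the ratio $\alpha\approx0.87857$ of Goemans and Williamson [10] is optimal [14] under the Unique Games Conjecture (UGC) of Khot [13]. For clauses of size 3, Brakensiek, Huang, Potechin and Zwick [7] showed that the optimal ratio under the UGC is about $0.9089$. For size $k\ge4$, Håstad [11] proved that it is NP-hard to beat the ratio $1-2^{1-k}$ of a random partition. A proof of the UGC has been announced [18]; we keep it as an explicit hypothesis wherever it is used.

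Less is known when sizes are mixed. Andersson and Engebretsen [2] obtained the ratio $0.7240$, and Zhang, Ye and Han [20] obtained $0.7499$. Zwick [21] and Avidor, Berkovitch and Zwick [3] gave algorithms with conjectured ratios $0.7977$ and $0.8279$. Under the UGC, clauses of sizes 3 and 5 together cannot be approximated beyond $0.8739$ [7]. Raghavendra's theorem [19] identifies the optimal ratio for bounded sizes with the integrality ratio of a semidefinite programming (SDP) relaxation, but it does not evaluate that ratio.

Large sets are easy by themselves, yet a random hyperplane may almost never split them. The algorithms of [2, 20] therefore end with a perturbation step, which flips every element with a common probability $p$. This step damages the pairs. Is the damage unavoidable, and if so, what is the least damaging way to perturb?

We answer this question asymptotically for instances whose sizes are 2, 3, or at least $k$. To our knowledge, earlier work places the optimal ratio only between $\alpha-(c_0+o(1))/k$ and $\alpha$, where $c_0\approx2.417$ comes from the method of [2, 20]. A related limit theorem for unbounded sizes appears in [7, Appendix E].

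We show that, under the UGC, the optimal ratio is
$$\alpha-\frac ck+O\Big(\frac{\ln^2k}{k^2}\Big),\qquad c\approx2.189 .$$
Under the same assumption, sizes 2 and $k$ together are strictly harder than MAX CUT for every $k\ge4$. Our algorithm attains the constant $c$ without looking at the large sets. It replaces $p$ by a probability that grows logarithmically near the hyperplane.

This rounding belongs to the RPR$^2$ family of Feige and Langberg [9], whose optimal members for sizes 2 and 3 were found in [17, 7]. Elements near the hyperplane are treated specially, for other purposes, in [8, 1]. Our main step is a Gaussian inequality showing that no rounding function, in any dimension, does better to first order. It is a sharp first-order refinement of Borell's noise stability inequality [6].

We also consider satisfiable and almost satisfiable instances. For almost satisfiable instances with the same sizes, the optimal ratio under the UGC is $\beta-c'/k+O(\ln^2k/k^2)$. Here $\beta\approx0.91226$ is the known ratio for satisfiable triples [21], and $c'\approx1.407$. For satisfiable instances with sizes 2 and $k$, we give an algorithm and an NP-hardness bound that both equal $1-\frac2k\ln\frac k{\ln k}+O(1/k)$. Separately, these two sizes allow the ratios $1$ and $1-2^{1-k}$.

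Section 2 presents the algorithm, and Sections 3 and 4 analyze it. Section 5 proves the Gaussian inequality, and Section 6 derives the hardness results. Section 7 treats *Max NAE SAT*, and Section 8 treats satisfiable instances.

## 2 Semidefinite programming relaxation

Fix $k\ge4$. A set is *small* if its size is 2 or 3, and *large* if its size is at least $k$. We assume that every set is small or large. We use the relaxation of [20] with the constraints of the large sets removed:
$$
\begin{array}{lll}
\text{Maximize}&\sum_j w_jz_j\\[2pt]
\text{subject to}&\displaystyle\frac1{|S_j|-1}\sum_{i,l\in S_j,\ i<l}\frac{1-X_{il}}2\ge z_j&\text{for all small }S_j,\\
&\displaystyle\sum_{i,l\in S_j,\ i<l}X_{il}\ge-1&\text{for all small }S_j,\\
&X_{ii}=1,\quad X\succeq0,\quad 0\le z_j\le1.
\end{array}\tag{SDP}
$$
As usual, we ignore the arbitrarily small errors caused by finite precision.

Let $g$ be a standard normal variable with distribution function $\Phi$. For $0\le r<1$ define
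$$a_r=\frac r{\sqrt{1-r^2}},\qquad \psi_r(t)=2\Phi(a_r|t|)-1,$$
and let $\psi_1=1$. For $|r|\le1$ let $q_r=\frac2\pi\arcsin r$.

The algorithm has two parameters, $\rho\in(0,1)$ and $\mu\ge1$. We write $q=q_\rho$ and
$$\lambda(t)=\ln\frac{\mu}{\psi_\rho(t)},\qquad \Gamma=\mathrm E[\psi_\rho(g)\lambda(g)].\tag{1}$$
The function $\lambda$ is nonnegative, and is bounded apart from a logarithmic singularity at $0$. Hence $\lambda(g)$ has finite moments. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\rho$ and $\mu$.

**Algorithm LS**

1. **SDP Solving:** Compute an optimal solution $(X^*,z^*)$ of (SDP).
2. **Randomized Rounding:** Draw $u$ from $N(0,X^*)$ and set $\hat x_i=\operatorname{sign}(u_i)$.
3. **Perturbation:** Independently for each $i$, set $\tilde x_i=-\hat x_i$ with probability
$$p(u_i)=\min\{1/2,\ \lambda(u_i)/k\},$$
and set $\tilde x_i=\hat x_i$ otherwise. Output the partition given by $\tilde x$. ■

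The next two sections explain the choice of $\lambda$. A pair with $X^*_{il}=-\rho$ suffers a loss proportional to $\mathrm E[\psi_\rho\lambda]$, while a large set fails with probability at most about $\mathrm E[e^{-\lambda}]$. With the second quantity fixed, the first is smallest when $e^{-\lambda}$ is proportional to $\psi_\rho$.

## 3 Analysis of rounding

All functions on $\mathbb R^d$ are measurable, and expectations refer to the standard normal distribution. For bounded $f$ and $|r|\le1$, let
$$T_rf(x)=\mathrm E\big[f(rx+\sqrt{1-r^2}\,Y)\big],\qquad Q_r(f)=\mathrm E[f\cdot T_rf],$$
where $Y$ is standard normal. We use the following standard facts (see [17]).

- The operators $T_r$ are self-adjoint, and $T_rT_s=T_{rs}$.
- $Q_r(f)$ is a power series in $r$ with nonnegative, summable coefficients. Its odd and even powers come from the odd and even parts of $f$, respectively.
- For $d=1$ and $r\ge0$, we have $T_r\operatorname{sign}=\psi_r\cdot\operatorname{sign}$ and $Q_r(\operatorname{sign})=\mathrm E[\psi_r(g)]=q_r$.

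We take $\operatorname{sign}(0)=0$. The first lemma compares any odd function with the hyperplane. Its gradient estimate is due to Bakry and Ledoux [4], and was used by Mossel and Neeman [16] to prove a robust form of Borell's inequality.

**Lemma 1** *Let $f:\mathbb R^d\to[-1,1]$ be odd and let $0<r<1$. Then $T_rf$ is $a_r$-Lipschitz, and $|T_rf|$ is stochastically dominated by $\psi_r(g)$.*

**Proof.** Let $b=(1+f)/2$ and $F=\Phi^{-1}(T_rb)$. The derivative of $T_rb$ at $x$ in a unit direction $e$ is
$$a_r\,\mathrm E\big[b(rx+\sqrt{1-r^2}\,Y)\,\langle Y,e\rangle\big].$$
Among $[0,1]$-valued functions of $Y$ with mean $\Phi(F(x))$, this expectation is largest for the indicator of $\langle Y,e\rangle\ge-F(x)$, where it equals $\Phi'(F(x))$. Thus $F$ is $a_r$-Lipschitz, and so is $T_rf=2\Phi(F)-1$.

Since $F$ is odd, it has median $0$. The Gaussian isoperimetric inequality [5] then gives $\Pr[|F|>a_rt]\le\Pr[|g|>t]$ for all $t\ge0$. Finally, $|T_rf|=2\Phi(|F|)-1$. ■

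Since $Q_r(f)\le \mathrm E|T_rf|$, we recover Borell's inequality [6] for odd functions.

**Corollary 1** *If $f:\mathbb R^d\to[-1,1]$ is odd and $0\le r\le1$, then $Q_r(f)\le q_r$.*

The next lemma bounds the loss caused by values other than $\pm1$.

**Lemma 2** *Let $f:\mathbb R^d\to[-1,1]$ be odd and let $h=T_\rho f$. Then*
$$q-Q_\rho(f)\ge2\,\mathrm E\big[\,|h|-fh\,\big].$$

**Proof.** The function $\sigma=\operatorname{sign}(h)$ is odd. By Corollary 1,
$$q\ge Q_\rho(\sigma)=Q_\rho(f)+2\,\mathrm E[(\sigma-f)h]+Q_\rho(\sigma-f),$$
and the last term is nonnegative. ■

## 4 Perturbation

Given $u$, the variables $\tilde x_i$ are independent with means $f_k(u_i)$, where
$$f_k(t)=\operatorname{sign}(t)\,(1-2p(t)).$$
Hence a pair $\{i,l\}$ is split with probability $\frac12\big(1-Q_{X^*_{il}}(f_k)\big)$. We begin with the large sets.

**Lemma 3** *Every large set is split with probability at least $1-q/\mu-2^{1-k}$.*

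**Proof.** Take $k$ elements of the set and let $b=(1+f_k)/2$. Given $u$, they all receive the same sign with probability
$$\prod_ib(u_i)+\prod_i(1-b(u_i))\le\frac1k\sum_i\big(b(u_i)^k+(1-b(u_i))^k\big),$$
by the arithmetic-geometric mean inequality. Each $u_i$ is standard normal, so the right side has expectation
$$\mathrm E\big[(1-p(g))^k+p(g)^k\big]\le \mathrm E[e^{-\lambda(g)}]+2^{1-k}=q/\mu+2^{1-k}.\qquad■$$

Let $D(r)=\mathrm E[\psi_r(g)\lambda(g)]$, so that $D(\rho)=\Gamma$.

**Lemma 4** *For $0\le r\le1$, $\ Q_r(f_k)\ge q_r-4D(r)/k$.*

**Proof.** Write $f_k=\operatorname{sign}-\,e$ with $e=2p\cdot\operatorname{sign}$. Then
$$Q_r(f_k)=q_r-4\,\mathrm E[p\,\psi_r]+Q_r(e).$$
Now use $Q_r(e)\ge0$ and $p\le\lambda/k$. ■

Recall from [10] that $\alpha=\min_{-1<r\le1}(1+q_r)/(1+r)$, and that the minimum is attained at $\rho^*\approx0.6892$. We choose
$$\rho=\rho^*,\qquad \mu=\frac{q}{1-\alpha}\approx3.986,\qquad\text{and define}\qquad c=\frac{4\Gamma}{1+\rho^*}.\tag{2}$$

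**Theorem 1** *With the parameters (2), Algorithm LS has expected performance ratio at least $\alpha-c/k-O(1/k^2)$ on instances whose sizes are 2, 3, or at least $k$.*

**Proof.** The function $1+q_r-\alpha(1+r)$ is convex on $[0,1]$. It vanishes together with its derivative at $\rho^*$, where its second derivative is positive. It is therefore at least $A(r-\rho^*)^2$ on $[0,1]$, for some constant $A>0$.

The function $4D(r)-c(1+r)$ is bounded on $[0,1]$ and vanishes at $\rho^*$. It is Lipschitz near $\rho^*$, because $\mathrm E[|g|\lambda(g)]$ is finite. It is therefore at most $B|r-\rho^*|$ on $[0,1]$, for some constant $B$. By Lemma 4, for $0\le r\le1$,
$$1+Q_r(f_k)-\Big(\alpha-\frac ck\Big)(1+r)\ge A(r-\rho^*)^2-\frac Bk|r-\rho^*|\ge-\frac{B^2}{4Ak^2}.$$
For $r<0$, Corollary 1 gives $1+Q_r(f_k)\ge1+q_r\ge\alpha(1+r)$.

Let $R=\alpha-c/k-B^2/(4Ak^2)$; we may assume $R\ge0$. Taking $r=-X^*_{il}$, we see that any two elements $i,l$ are separated with probability at least $R(1-X^*_{il})/2$. A small set $S_j$ contains exactly $|S_j|-1$ separated pairs if it is split, and none otherwise. So it is split with probability at least $Rz_j^*$. By Lemma 3, a large set is split with probability at least $\alpha-2^{1-k}$. Summing over the sets proves the theorem. ■

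**Remark.** The algorithm of [20] rounds with covariance $\theta X^*+(1-\theta)I$ and flips with a constant probability $p$. Suppose that it guarantees the ratio $\alpha-O(1/k)$ for each set.

A pair with $X^*_{il}=-\rho^*$ is split with probability $\frac12(1+(1-2p)^2q_{\theta\rho^*})$, so both $p$ and $1-\theta$ are $O(1/k)$. A $k$-set with all $X^*_{il}=1-4/k$ has value 1 in the relaxation of [20]. With probability $1-o(1)$, its $u_i$ lie within $O(\sqrt{\ln k/k})$ of each other and have the same sign. This forces $e^{-kp}\le1-\alpha+o(1)$.

The ratio for the pair is then at most $\alpha-(c_0-o(1))/k$, where
$$c_0=\frac{4q\ln(\mu/q)}{1+\rho^*}.$$
The proof of Theorem 1 with the constant function $\lambda=\ln(\mu/q)$ shows that $c_0$ is attained. Since $y\ln(\mu/y)$ is strictly concave, Jensen's inequality gives $c<c_0$.

## 5 Optimality of the perturbation

In this section $\rho\in(0,1)$ and $\mu\ge1$ are arbitrary, and $k$ is large in terms of them. Let $\tau=\sqrt{1-4/k}$. For $f:\mathbb R^d\to[-1,1]$ define
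$$N_k(f)=\mathrm E\left[\Big(\frac{1+T_\tau f}2\Big)^k+\Big(\frac{1-T_\tau f}2\Big)^k\right].$$
This is the probability that rounding by $f$ fails to split a $k$-set whose correlations all equal $1-4/k$. That configuration is the conjectured worst case in [21, 3].

We want to show that $N_k(f)$ can be made small only at the expense of $Q_\rho(f)$. Let
$$H(y)=y\Big(1+\ln\frac\mu y\Big),\qquad H(0)=0.$$
The function $H$ is increasing and concave on $[0,1]$, and $\mathrm E[H(\psi_\rho(g))]=q+\Gamma$. We first solve the problem at a single point.

**Lemma 5** *For $y,P\in[0,1]$, $\quad yP+\frac\mu k(1-P)^k\ge\frac{H(y)}k-\frac\mu{k^2}$.*

**Proof.** We may assume $y>0$. Let $s=\ln(\mu/y)\ge0$. The left side is convex in $P$ and is minimized at $1-P=e^{-s/(k-1)}$. Its minimum is
$$y\Big(1-\big(1-\tfrac1k\big)e^{-s/(k-1)}\Big)\ge y\big(1-e^{-(1+s)/k}\big)\ge\frac{y(1+s)}k-\frac{y(1+s)^2}{2k^2}.$$
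Finally, $y(1+s)^2=\mu e^{-s}(1+s)^2\le2\mu$. ■

Lemma 2 involves the values of $f$, whereas $N_k$ involves those of $T_\tau f$. The next lemma passes from one to the other. For an odd function $f:\mathbb R^d\to[-1,1]$, set
$$r=\rho/\tau,\qquad v=T_rf,\qquad h=T_\rho f=T_\tau v,\qquad \varepsilon=4a_r\sqrt{\ln k/k}.$$
Note that $r=\rho+O(1/k)<1$. Let $\bar v=v$ where $|v|>2\varepsilon$, and $\bar v=0$ elsewhere.

**Lemma 6** $\quad\mathrm E\big[\,|\bar v|-\bar v\,T_\tau f\,\big]\le \mathrm E\big[\,|h|-fh\,\big]+8/k^2$.

**Proof.** Let $Y,Z$ be standard normal vectors with correlation $\tau$. The left side is the expectation of
$$W=|\bar v(Z)|-\bar v(Z)f(Y)\in[0,2].$$
Condition on $Y=x$. Then $v(Z)$ has mean $h(x)$. By Lemma 1, it is a $(2a_r/\sqrt k)$-Lipschitz function of a standard normal vector. By Gaussian concentration, the event $\mathcal B=\{|v(Z)-h(x)|>\varepsilon\}$ has probability at most
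$$2\exp\big(-\varepsilon^2k/(8a_r^2)\big)=2/k^2.$$

*Case 1: $|h(x)|\le\varepsilon$.* Outside $\mathcal B$ we have $\bar v(Z)=0$. So the conditional mean of $W$ is at most $4/k^2$, while $|h(x)|-f(x)h(x)\ge0$.

*Case 2: $h(x)>\varepsilon$.* Outside $\mathcal B$ we have $v(Z)>0$, and hence $W\le v(Z)(1-f(x))$. On $\mathcal B$ the same inequality holds after adding 4 to the right side. So the conditional mean of $W$ is at most $h(x)(1-f(x))+8/k^2$.

The case $h(x)<-\varepsilon$ is symmetric. Averaging over $x$ completes the proof. ■

**Lemma 7** *If $q-Q_\rho(f)\le4(q+\Gamma)/k$, then $\mathrm E[H(|\bar v|)]\ge q+\Gamma-O(\ln^2k/k)$.*

**Proof.** By Lemma 1 there are random variables $V\le\Psi$ distributed as $|v|$ and $\psi_r(g)$, respectively. Since $Q_\rho(f)=\mathrm E[v\,T_\tau f]\le \mathrm E|v|$, we have
$$\mathrm E[\Psi-V]\le(q_r-q)+(q-Q_\rho(f))=O(1/k).$$
A concave function vanishing at $0$ is subadditive. Together with Jensen's inequality and $\psi_r\ge\psi_\rho$, this gives
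$$\mathrm E[H(V)]\ge \mathrm E[H(\Psi)]-H(\mathrm E[\Psi-V])\ge q+\Gamma-O(\ln k/k).$$

It remains to account for the truncation. By Markov's inequality,
$$\Pr[V\le2\varepsilon]\le\Pr[\Psi\le3\varepsilon]+\Pr[\Psi-V\ge\varepsilon]=O(\varepsilon)+O\Big(\frac1{k\varepsilon}\Big)=O(\varepsilon).$$
Replacing $v$ by $\bar v$ therefore loses at most $H(2\varepsilon)\cdot O(\varepsilon)=O(\ln^2k/k)$. ■

We can now prove the main inequality. It does not require $f$ to be odd, which matters because *Max Set Splitting* has no negations.

**Theorem 2** *Fix $\rho\in(0,1)$ and $\mu\ge1$. Uniformly over all $d$ and all $f:\mathbb R^d\to[-1,1]$,*
$$-Q_{-\rho}(f)\le q-\frac{4\Gamma}k+\frac{4\mu}k\Big(N_k(f)-\frac q\mu\Big)+O\Big(\frac{\ln^2k}{k^2}\Big).$$

**Proof.** Let $f_o$ and $f_e$ be the odd and even parts of $f$. Then
$$-Q_{-\rho}(f)=Q_\rho(f_o)-Q_\rho(f_e)\le Q_\rho(f_o).\tag{3}$$
The functional $N_k$ is convex, and it takes the same value at $f(x)$ and $-f(-x)$. Thus $N_k(f_o)\le N_k(f)$, and we may assume that $f$ is odd. With $\delta=q-Q_\rho(f)$, the claim becomes
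$$\delta+\frac{4\mu}kN_k(f)\ge\frac{4(q+\Gamma)}k-O\Big(\frac{\ln^2k}{k^2}\Big).$$

This is immediate if $\delta>4(q+\Gamma)/k$. Otherwise, let $P=\frac12(1-\operatorname{sign}(\bar v)\,T_\tau f)$. Then $|\bar v|-\bar v\,T_\tau f=2|\bar v|P$ and $N_k(f)\ge \mathrm E[(1-P)^k]$. By Lemmas 2, 6 and 5,
$$\delta+\frac{4\mu}kN_k(f)\ge4\,\mathrm E\Big[|\bar v|P+\frac\mu k(1-P)^k\Big]-\frac{16}{k^2}\ge\frac4k\,\mathrm E[H(|\bar v|)]-\frac{16+4\mu}{k^2}.$$
Lemma 7 finishes the proof. ■

By Lemmas 3 and 4, the function $f_k$ attains equality in Theorem 2 up to the error term, for every $\rho$ and $\mu$.

## 6 Hardness of approximation

For $y\in[-1,1]^t$, let
$$\operatorname{NAE}(y)=1-\prod_i\frac{1+y_i}2-\prod_i\frac{1-y_i}2.$$
Let $\nu$ be a distribution on $\{-1,1\}^t$ that is invariant under $x\mapsto-x$. Let $\kappa(\nu)$ be the probability that its bits are not all equal. Let $Y_1,\dots,Y_t\in\mathbb R^d$ be centered, jointly normal vectors whose $d$ coordinate tuples are independent and have the covariance matrix of $\nu$. Define
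$$P_\nu(f)=\mathrm E[\operatorname{NAE}(f(Y_1),\dots,f(Y_t))].$$

The following lemma is the standard reduction of [14, 19]. We include its proof because our instances may contain neither negations nor repeated elements.

**Lemma 8** *Let $\nu,\nu'$ be such distributions, of lengths $t,t'\le k$, and let $\omega>0$. Put*
$$\kappa=\frac{\kappa(\nu)+\omega\kappa(\nu')}{1+\omega},\qquad s=\sup_{d,\ f:\mathbb R^d\to[-1,1]}\frac{P_\nu(f)+\omega P_{\nu'}(f)}{1+\omega}.$$
*Assume the UGC and let $\epsilon>0$. Given a Max Set Splitting instance with sizes $t,t'$ and total weight 1, it is NP-hard to distinguish optimum at least $\kappa-\epsilon$ from optimum at most $s+\epsilon$.*

**Proof.** We use the UGC in the form stated in [14]. For each $\eta>0$ there is an $L\ge1/\eta$ such that, for left-regular bipartite unique games with $L$ labels, it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. Put $\gamma=\epsilon/(4k)$. We choose $\eta$ last.

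The elements of our instance are the pairs $(b,x)$, where $b$ is a right vertex and $x\in\{-1,1\}^L$. The weight of a tuple is its probability in the following experiment.

1. Choose $\nu$ or $\nu'$ with odds $1:\omega$. Draw strings $x^1,x^2,\ldots\in\{-1,1\}^L$ whose $L$ coordinate tuples are independent samples from it.
2. Replace each bit independently, with probability $\gamma$, by a uniform bit.
3. Choose a random left vertex $a$ and independent random neighbors $b_1,b_2,\dots$ of $a$. The $i$th element consists of $b_i$ and the string $x^i$ permuted according to the edge $(a,b_i)$.

Two given entries coincide with probability at most $(1-\gamma/2)^L$. We delete the tuples with repetitions and rescale. For small $\eta$, this changes all values by less than $\epsilon/4$.

If the game has value at least $1-\eta$, assign to $(b,x)$ the bit of $x$ indexed by the label of $b$. This splits weight at least $\kappa-k(\eta+\gamma)$ before the deletion.

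Conversely, a partition defines a function $F_b:\{-1,1\}^L\to\{-1,1\}$ for each right vertex $b$. Let $G_b$ be its multilinear expansion with the terms of degree $j$ multiplied by $(1-\gamma)^j$. Let $G_a$ be the average of the $G_b$ over the neighbors of $a$, with variables permuted along the edges. Given $a$ and the choice of $\nu$ or $\nu'$, the tuple is split with probability
$$\mathrm E[\operatorname{NAE}(G_a(x^1),G_a(x^2),\dots)],$$
where the $x^i$ are the strings of step 1.

Extend NAE to a Lipschitz function by truncating each argument to $[-1,1]$. The invariance principle ([15], [12, Section 3]) gives a $\xi>0$, independent of $L$, with the following property. If all influences of $G_a$ are at most $\xi$, then replacing the $x^i$ by the $Y_i$, with $d=L$, changes this expectation by at most $\epsilon/4$. Such a vertex $a$ contributes at most $s+\epsilon/4$, as we see by taking $f$ to be the truncation of $G_a$.

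Suppose that more than an $\epsilon/4$ fraction of the left vertices have a coordinate of influence above $\xi$. Label each of them by such a coordinate. By convexity, the corresponding coordinate has influence at least $\xi/2$ in $G_b$ for at least a $\xi/2$ fraction of the neighbors $b$. Each $G_b$ has total influence at most $1/\gamma$, so it has at most $2/(\gamma\xi)$ such coordinates. Label $b$ by a random one. This satisfies an expected fraction at least $\epsilon\gamma\xi^2/16$ of the edges, which is impossible if the game has value at most $\eta$ and $\eta$ is small. In that case, therefore, the optimum is at most $s+\epsilon$. ■

Let $\nu_2$ be the distribution of two unbiased bits with correlation $-\rho^*$. For $t\ge3$, let $\nu_t$ be uniform on the strings of length $t$ in which exactly one bit differs from all the others. Its correlations are $1-4/t$, and $\kappa(\nu_t)=1$. We have $\kappa(\nu_2)=(1+\rho^*)/2$ and
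$$P_{\nu_2}(f)=\frac{1-Q_{-\rho^*}(f)}2,\qquad P_{\nu_3}(f)=\frac{3-3Q_{-1/3}(f)}4,\qquad P_{\nu_k}(f)=1-N_k(f).\tag{4}$$
For the last identity, write $Y_i=\tau Z+\sqrt{1-\tau^2}\,Z_i$ with independent standard normal vectors $Z,Z_i$, and condition on $Z$.

**Theorem 3** *Assume the UGC. There is a constant $C$ such that, for all large $k$, it is NP-hard to approximate Max Set Splitting with sizes 2 and $k$ within $\alpha-c/k+C\ln^2k/k^2$.*

**Proof.** Take the parameters (2), and apply Lemma 8 to $\nu_2$ and $\nu_k$ with $\omega=2\mu/k$. By (4) and Theorem 2,
$$
\begin{aligned}
P_{\nu_2}(f)+\omega P_{\nu_k}(f)&\le\frac{1+q}2+\omega\Big(1-\frac q\mu\Big)-\frac{2\Gamma}k+O\Big(\frac{\ln^2k}{k^2}\Big)\\
&=\alpha\Big(\frac{1+\rho^*}2+\omega\Big)-\frac{2\Gamma}k+O\Big(\frac{\ln^2k}{k^2}\Big).
\end{aligned}
$$
Dividing by $(1+\rho^*)/2+\omega$ gives $s/\kappa\le\alpha-c/k+O(\ln^2k/k^2)$. Take $\epsilon=1/k^2$. ■

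Some loss is unavoidable for small $k$ as well.

**Theorem 4** *Assume the UGC. For every $k\ge4$ there is an $\alpha_k<\alpha$ such that it is NP-hard to approximate Max Set Splitting with sizes 2 and $k$ within $\alpha_k$.*

**Proof.** In this proof $\rho=\rho^*$, and constants may depend on $k$. Obtain $\nu'$ from $\nu_4$ by writing the first bit $k-3$ times. Then $\kappa(\nu')=1$. The bits of $\nu_4$ are uncorrelated, so with $b=(1+f)/2$,
$$P_{\nu'}(f)=1-\mathrm E[b^{k-3}]\,(\mathrm E b)^3-\mathrm E[(1-b)^{k-3}]\,(1-\mathrm E b)^3 .$$

Suppose that $q+Q_{-\rho}(f)\le\delta$, where $\delta>0$. By (3) and Corollary 1, we have $(\mathrm Ef)^2\le Q_\rho(f_e)\le\delta$ and $Q_\rho(f_o)\ge q-\delta$. Let $h=T_\rho f_o$. Since $\mathrm E|h|\ge q-\delta$, the coupling given by Lemma 1 and Markov's inequality yield
$$\Pr[|h|\le\sqrt\delta]\le\Pr[\psi_\rho(g)\le2\sqrt\delta]+\sqrt\delta=O(\sqrt\delta).$$
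By Lemma 2, $\mathrm E[|h|(1-|f_o|)]\le\delta/2$. Hence $\mathrm E|f|\ge \mathrm E|f_o|\ge1-O(\sqrt\delta)$.

It follows that $\mathrm Eb$, $\mathrm E[b^{k-3}]$ and $\mathrm E[(1-b)^{k-3}]$ all equal $1/2+O(\sqrt\delta)$. Therefore $P_{\nu'}(f)\le7/8+O(\sqrt\delta)$. Fix $\delta$ so that this bound is at most $0.877$, which is less than $\alpha$.

For every $f$ we have $P_{\nu_2}(f)\le\alpha\kappa(\nu_2)$. If $q+Q_{-\rho}(f)>\delta$, we even have $P_{\nu_2}(f)\le\alpha\kappa(\nu_2)-\delta/2$. In both cases,
$$P_{\nu_2}(f)+\delta P_{\nu'}(f)\le\alpha\kappa(\nu_2)+0.877\,\delta.$$
Lemma 8 with $\omega=\delta$ now applies, and $s/\kappa<\alpha$. ■

## 7 Max NAE SAT

Theorems 3 and 4 hold for *Max NAE SAT*, since it contains *Max Set Splitting*.

For the algorithm, write the literals of a clause as $s_ix_i$ with $s_i\in\{-1,1\}$. Replace $X_{il}$ by $s_is_lX_{il}$ in the constraints of that clause. Because $f_k$ is odd, the rounded literal $s_i\tilde x_i$ has conditional mean $f_k(s_iu_i)$. The variables $s_iu_i$ are standard normal with covariances $s_is_lX^*_{il}$. The analysis of Section 4 thus applies to each clause without change, and Theorem 1 holds for *Max NAE SAT*.

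## 8 Satisfiable instances

An instance is *$(1-\epsilon)$-satisfiable* if some assignment satisfies a $1-\epsilon$ fraction of its weight, and *satisfiable* if this holds with $\epsilon=0$. For such instances the triples take over the role of the pairs. Let $\beta=\frac34(1+q_{1/3})$. We choose
$$\rho=\frac13,\qquad\mu=\frac{q}{1-\beta}\approx2.466,\qquad\text{and define}\qquad c'=3\Gamma.\tag{5}$$

**Theorem 5** *There is a constant $C$ such that the following hold for every sufficiently large fixed $k$.*

*(i) On satisfiable Max NAE SAT instances whose sizes are 2, 3, or at least $k$, Algorithm LS with the parameters (5) satisfies an expected fraction at least $\beta-c'/k$ of the weight. On $(1-\epsilon)$-satisfiable instances with these sizes, the additional loss tends to $0$ with $\epsilon$.*

*(ii) Assume the UGC and let $\epsilon>0$. For Max Set Splitting with sizes 3 and $k$, it is NP-hard to distinguish $(1-\epsilon)$-satisfiable instances from those in which at most a fraction $\beta-c'/k+C\ln^2k/k^2$ of the weight can be split.*

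**Proof.** By Lemma 3, a large clause is satisfied with probability at least $\beta-2^{1-k}$. By Lemma 4 with $r=1$, a pair with $z_j^*=1$ is satisfied with probability $1-O(1/k)$. Both exceed $\beta-c'/k$ for large $k$.

Consider a triple with $z_j^*=1$. Let $y_1,y_2,y_3$ be the negatives of the correlations of its literals, so that $y_1+y_2+y_3=1$. With $F(y)=Q_y(f_k)$, it is satisfied with probability $\frac14(3+\sum_iF(y_i))$. As in [7], we use that $F$ is odd and is convex on $[0,1]$, hence superadditive there.

If, say, $y_3<0$, then $y_2+y_3=1-y_1\ge0$ and likewise $y_1+y_3\ge0$. Also $F(y_2)+F(y_3)\ge F(y_2+y_3)$. So we may replace $(y_2,y_3)$ by $(y_2+y_3,0)$ and assume that all $y_i\ge0$. Jensen's inequality and Lemma 4 now bound the probability below by
$$\tfrac34\big(1+F(1/3)\big)\ge\beta-3\Gamma/k .$$
This proves (i) for satisfiable instances. In a $(1-\epsilon)$-satisfiable instance, all but a $\sqrt\epsilon$ fraction of the weight has $z_j^*\ge1-\sqrt\epsilon$. The success probability of a small clause is a continuous function of its correlations, so the rest of (i) follows by compactness.

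For (ii), apply Lemma 8 to $\nu_3$ and $\nu_k$ with $\omega=3\mu/k$. Here $\kappa=1$, and (4) and Theorem 2 give
$$P_{\nu_3}(f)+\omega P_{\nu_k}(f)\le\beta(1+\omega)-\frac{3\Gamma}k+O\Big(\frac{\ln^2k}{k^2}\Big).\qquad■$$

Without triples, the loss on satisfiable instances has a different order, and a constant flipping probability is optimal up to $O(1/k)$. Let $\ell=\ln(k/\ln k)$.

**Theorem 6** *There is a constant $C$ such that the following hold for all large $k$.*

*(i) Satisfiable Max NAE SAT instances whose sizes are 2 or at least $k$ can be approximated within $1-2\ell/k$ in randomized polynomial time.*

*(ii) For Max Set Splitting with sizes 2 and $k$, it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $1-2\ell/k+C/k$ of the weight can be split.*

**Proof.** Clauses of size 2 are linear equations modulo 2, so we can satisfy all of them (compare [20, Lemma 8]). Then flip each variable independently with probability $p=\ell/k$. A pair fails with probability at most $2p$. A large clause fails with probability at most $(1-p)^k+p^k\le(\ln k)/k+2^{-k}\le2p$. This proves (i).

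For (ii), we use Håstad's theorem [11] that, for sets of size 4 and any $\epsilon>0$, it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $7/8+\epsilon$ can be split. We take $7/8+\epsilon=8/9$.

Given such an instance, add a copy $i'$ of each element $i$, and write $S'$ for the copy of a set $S$. Add two disjoint groups $A$ and $B$ of $k^3$ new elements each. Let $\omega=1/\ln k=e^\ell/k$. The new instance has three types of sets, each weighted by the indicated distribution.

1. With total weight 1: a uniformly random pair with one element in $A$ and one in $B$.
2. With total weight $\omega$: the pair $\{i,i'\}$, for a random element $i$ of a random set $S$.
3. With total weight $\omega$: choose a random set $S$, one of $S,S'$, and one of $A,B$. Add $k-4$ distinct random elements of the chosen group to the chosen set.

If the original instance is satisfiable, so is the new one. We put each $i'$ opposite to $i$, and $A$ opposite to $B$.

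Now suppose that every partition leaves at least $1/9$ of the original instance unsplit, and fix a partition of the new instance. We claim that its unsplit weight is at least $2\ell/k-O(1/k)$. This is clear if a $1/100$ fraction of type 2 is unsplit, since $\omega/100\ge2\ell/k$ for large $k$. Otherwise, with probability at least $1/9-4/100>1/15$, a random $S$ lies entirely on one side and $S'$ entirely on the other.

Let $p_A,p_B\le1/2$ be the fractions of $A$ and $B$ on their minority sides, and let $\bar p=(p_A+p_B)/2$. The unsplit weight of type 1 is at least $p_A+p_B-2p_Ap_B\ge2\bar p(1-\bar p)$.

A random $(k-4)$-subset of $A$ lies on the majority side with probability at least $(1-p_A-k^{-2})^{k-4}\ge(1-p_A)^k-1/k$, and similarly for $B$. By convexity of $(1-p)^k$, the total unsplit weight is at least
$$2\bar p(1-\bar p)+\frac\omega{30}(1-\bar p)^k-O(1/k).$$
If $\bar p\ge\ell/k$, the first term proves the claim. Otherwise let $y=k\bar p<\ell$. Then $(1-\bar p)^k\ge e^{-y}/2$ for large $k$, and the expression is at least
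$$\frac1k\Big(2y+\frac{e^{\ell-y}}{60}\Big)-O(1/k)\ge\frac{2\ell}k-O(1/k).$$
Finally, dividing by the total weight $1+2\omega$ costs only $O(1/k)$, because $\omega\ell\le1$. ■

## 9 Appendix: The values of $c$ and $c'$

By (1), $\Gamma=q\ln\mu+J$, where $J=-\mathrm E[\psi_\rho(g)\ln\psi_\rho(g)]$. Substituting $y=\psi_\rho(g)$ gives
$$J=\frac1{a_\rho}\int_0^1 y\ln\frac1y\ \exp\left(-\frac{a_\rho^{-2}-1}2\,\Big[\Phi^{-1}\Big(\frac{1+y}2\Big)\Big]^2\right)dy .$$
For both of our parameter choices $a_\rho<1$, so $J\le1/(4a_\rho)$. This already gives $c<2.21$.

Table 1 lists approximate values, with $J$ evaluated by truncated series expansions. The theorems use the exact definitions (2) and (5), and no proof depends on these evaluations of $J$.

**Table 1.** The constants for the two parameter choices.

| Parameters | $\rho$ | $q$ | $\mu$ | $J$ | $\Gamma$ | Constant |
|---|---|---|---|---|---|---|
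| (2) | 0.6892 | 0.4840 | 3.986 | 0.2553 | 0.9246 | $c\approx2.189$ |
| (5) | 1/3 | 0.2163 | 2.466 | 0.2739 | 0.4691 | $c'\approx1.407$ |
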